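\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Nmax}{N_{\max}}

\title{A Short Proof of the Regret Guarantee for\\ Cross-Epoch Adaptive Rollout Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement-learning post-training of a language model must divide a limited number of rollouts among many prompts. The \textsc{CERO} algorithm of Zong, Wang and Jiang does so over $K$ epochs by learning one price for each prompt and one for the budget. Their main theorem bounds the allocation regret by the sum of the two price regrets, and by $O(\sqrt K)$ under projected gradient ascent. We prove the first bound from one tangent line per prompt and one identity with three nonnegative terms. The second needs no analysis of gradient ascent, because the utilities are bounded. The proof uses no formula for the Fenchel conjugate, no biconjugation and no control of budget violation. A separate short argument recovers the explicit constants of the original analysis. It also bounds the error caused by keeping the prompt prices away from zero, by a quantity that does not depend on $K$.
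\end{abstract}

\section{Introduction}

Post-training methods such as GRPO \citep{shao} learn from several sampled responses, or rollouts, for each prompt. Rollouts are expensive, and some prompts repay them better than others. \citet{zong-a} model this as a budgeted allocation problem with a concave utility for each prompt. Their algorithm, \textsc{CERO}, samples a prompt whenever its price exceeds the price of the budget, and it adjusts both prices by online convex optimization (OCO).

Their main theorem makes two assertions. The regret against the best offline allocation is at most the sum of the regrets of the two price learners, and it is $O(\sqrt K)$ when the learners use projected gradient ascent. The original proof has five steps and a lemma. It computes the conjugate of the utility and applies biconjugation, controls the utility term, controls the budget violation, compares with an evenly spread optimum, and combines the results. The lemma then analyzes gradient ascent for each learner.

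Much less is needed. One choice of prices, read off from the final allocation, earns the learners exactly the negative of the algorithm's utility. The prices they actually play earn at most the negative of the optimal utility. Subtracting gives the first assertion. The second holds because each utility lies in $[0,1]$.

This paper makes two contributions. First, we give a complete proof of the theorem along these lines, in three displayed formulas (Theorem~\ref{thm:main}, Appendix~\ref{app:main}). It dispenses with the conjugate computation, biconjugation, the budget-violation step and the lemma. It also removes the condition $\bar\mu\ge1$ on the largest budget price, which the original proof assumes but the theorem does not. Second, we show that the short route loses nothing quantitatively. The same identity recovers the original constants and bounds a truncation error that the original proof leaves unestimated (Theorem~\ref{thm:explicit}, Appendix~\ref{app:explicit}). The proof of Theorem~\ref{thm:main} does not use this second result.

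\subsection{Related Works}

\paragraph{RL Rollout Optimization}
\citet{li} and \citet{nguyen} distribute rollouts within a batch, whereas \citet{zong-a} share one budget among all epochs. Their sequel \citep{zong-b} modifies the algorithm: it restricts the conjugate to a bounded interval, lets the prompt prices reach zero, and adds a per-round capacity. It again builds on a Fenchel representation and projected gradient steps, and it allows estimated and drifting utilities. Its stated guarantees concern those particular updates, and do not cover arbitrary learners or a positive price floor. Its fixed-rate bound already includes the cap of one unit of regret per prompt, which we use for the second assertion.

\paragraph{Online Resource Allocation}
The reduction of concave online allocation to online learning through Fenchel duality is due to \citet{agrawal}. \citet{balseiro} handle nonseparable objectives by evaluating the dual regret at one well-chosen comparator, as we do. The principle that averaged best responses to a dual learner are nearly optimal appears in dual subgradient methods \citep{nedic} and in Fenchel games \citep{wang}. Our identity is weak duality with its slack written out, and the inequality it yields is the one reached in Step~4 of \citet{zong-a}. The telescoping argument in Appendix~\ref{app:explicit} is that of \citet{zinkevich}. We claim none of these ideas. What we add is the reduced proof and the horizon-free treatment of the price floor.

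\section{Problem Formulation}

We use the fixed-utility model of \citet{zong-a}. There are $M$ prompts, each available once in each of $K$ epochs. A prompt may receive at most $\Nmax$ rollouts per epoch, and the total budget is $B=KMN$. Here $N$ and $\Nmax$ are positive integers. Giving prompt $i$ a total of $x$ rollouts yields utility
\[
U_i(x)=1-e^{-c_ix},
\]
where $c_i=\eta q_i>0$ is a temperature times a fixed informativeness score.

Let $\OPT$ be the largest total utility of an allocation that respects the cap and the budget. Fix an optimal allocation and let $m_i$ be its total for prompt $i$. Then
\begin{equation}\label{eq:opt}
\OPT=\sum_{i=1}^M U_i(m_i),\qquad 0\le m_i\le K\Nmax,\qquad \sum_{i=1}^M m_i\le B .
\end{equation}
Everything below holds whether or not the benchmark is restricted to integer allocations. If the algorithm gives $N_{i,k}$ rollouts to prompt $i$ in epoch $k$, write
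\[
n_i:=\sum_{k=1}^K N_{i,k},\qquad \ALG:=\sum_{i=1}^M U_i(n_i),\qquad \Reg:=\OPT-\ALG .
\]

\subsection{Dual Rewards}

For $\theta\ge0$, the concave conjugate of $U_i$ is
\begin{equation}\label{eq:conj}
U_i^*(\theta):=\inf_{x\ge0}\{\theta x-U_i(x)\}.
\end{equation}
In epoch $k$, prompt prices $\bm\theta=(\theta_1,\dots,\theta_M)$ and a budget price $\mu$ earn the rewards
\[
\psi_k(\bm\theta):=\sum_{i=1}^M\Big[\frac1K U_i^*(\theta_i)-\theta_iN_{i,k}\Big],
\qquad
\phi_k(\mu):=\mu\Big(\sum_{i=1}^M N_{i,k}-\frac BK\Big).
\]

\section{Online Rollout Allocation Algorithm}

\paragraph{Allocation rule.}
Fix $0<\epsilon\le\min_i c_i$ and $0\le\bar\mu<\infty$, and put
\[
\Theta:=\prod_{i=1}^M[0,c_i],\qquad
\Theta_\epsilon:=\prod_{i=1}^M[\epsilon,c_i],\qquad
\mathcal M:=[0,\bar\mu].
\]
In epoch $k$, \textsc{CERO} holds prices $\bm\theta^k\in\Theta_\epsilon$ and $\mu^k\in\mathcal M$, and it allocates
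\begin{equation}\label{eq:rule}
N_{i,k}=\begin{cases}\Nmax,&\theta_i^k>\mu^k,\\ 0,&\theta_i^k\le\mu^k.\end{cases}
\end{equation}

\paragraph{Dual updates.}
Two learners then choose the next prices. Their regrets are
\begin{align*}
\Reg_\theta(K)&:=\max_{\bm\theta\in\Theta}\sum_{k=1}^K\big[\psi_k(\bm\theta)-\psi_k(\bm\theta^k)\big],\\
\Reg_\mu(K)&:=\max_{\mu\in\mathcal M}\sum_{k=1}^K\big[\phi_k(\mu)-\phi_k(\mu^k)\big].
\end{align*}
We write $\Reg_\theta^\epsilon(K)$ for the first quantity with the maximum taken over $\Theta_\epsilon$. With $\Pi$ denoting Euclidean projection, projected online gradient ascent is the choice
\begin{equation}\label{eq:oga}
\bm\theta^{k+1}=\Pi_{\Theta_\epsilon}\big(\bm\theta^k+\eta_\theta\nabla\psi_k(\bm\theta^k)\big),
\qquad
\mu^{k+1}=\Pi_{\mathcal M}\big(\mu^k+\eta_\mu\phi_k'(\mu^k)\big).
\end{equation}

\paragraph{Conventions.}
These definitions follow two conventions of \citet{zong-a}. First, Steps~1 and~2 of their proof count the error of replacing $\Theta$ by $\Theta_\epsilon$ as part of the prompt-level regret. Adding that error to $\Reg_\theta^\epsilon(K)$ gives exactly $\Reg_\theta(K)$. Second, although their pseudo-code clips allocations at the remaining budget, they state that the analysis concerns the unclipped rule \eqref{eq:rule}. Section~\ref{sec:examples} shows that the theorem needs both conventions.

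\subsection{Theoretical Guarantee}

The following is Theorem~1 of \citet{zong-a}, with its second assertion sharpened. As in that paper, the constant in $O(\cdot)$ may depend on parameters other than $K$.

\begin{theorem}[main result]\label{thm:main}
For any prices $\bm\theta^k\in\Theta_\epsilon$ and $\mu^k\in\mathcal M$, the allocation \eqref{eq:rule} satisfies
\begin{equation}\label{eq:main}
\Reg\le\Reg_\theta(K)+\Reg_\mu(K).
\end{equation}
Moreover, $\Reg\le M$. In particular, $\Reg=O(\sqrt K)$ under projected online gradient ascent on $\Theta_\epsilon$ and $\mathcal M$ with uniformly bounded supergradients.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The original appendix also gives explicit constants, up to the truncation error, and these can improve on $M$ when the $c_i$ are small. The truncation needs care: for fixed $\epsilon$, the right side of \eqref{eq:main} grows at least linearly in $K$ (Remark~\ref{rem:linear}). The next result recovers the constants for every $\epsilon$.

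\begin{theorem}[explicit constants]\label{thm:explicit}
In the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:floor}
\Reg\le\Reg_\theta^\epsilon(K)+\Reg_\mu(K)+\delta_\epsilon,
\qquad
\delta_\epsilon:=\sum_{i=1}^M\frac{\epsilon}{c_i}\Big(1+\log\frac{c_i}{\epsilon}\Big).
\end{equation}
Let $D_\theta,D_\mu$ be the diameters of $\Theta_\epsilon,\mathcal M$. Suppose the prices follow \eqref{eq:oga}, with gradient norms at most $G_\theta,G_\mu>0$ and step sizes $\eta_\theta=D_\theta/(G_\theta\sqrt K)$ and $\eta_\mu=D_\mu/(G_\mu\sqrt K)$. Then
\begin{equation}\label{eq:rate}
\Reg\le(D_\theta G_\theta+D_\mu G_\mu)\sqrt K+\delta_\epsilon .
\end{equation}
\end{theorem}

The term $\delta_\epsilon$ involves neither $K$ nor $B$. It is at most $M$ and tends to zero with $\epsilon$. The proof is in Appendix~\ref{app:explicit}.

\section{Numerical Examples}\label{sec:examples}

One small instance shows that \eqref{eq:main} fails if either convention is dropped. Take $K=N=1$, $M=\Nmax=B=2$ and $c_1=c_2=\bar\mu=1$. With one epoch, only the initial prices matter. The optimal allocation is $(1,1)$, so the allocation $(2,0)$ has
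\[
\Reg=2(1-e^{-1})-(1-e^{-2})=(1-e^{-1})^2>0.39 .
\]
This allocation spends exactly $B$, so $\phi_1\equiv0$ and $\Reg_\mu(1)=0$. Its prompt-level reward is $\psi_1(\bm\theta)=U^*(\theta_1)-2\theta_1+U^*(\theta_2)$, where $U^*(\theta)=\theta(1-\log\theta)-1$ has derivative $-\log\theta$.

\paragraph{Omitting the truncation error.}
Let $\epsilon=0.9$, $\bm\theta^1=(1,0.9)$ and $\mu^1=0.9$. Rule \eqref{eq:rule} gives $(2,0)$. On $\Theta_\epsilon$ the reward $\psi_1$ is largest at $(0.9,1)$, so $\Reg_\theta^\epsilon(1)=0.2<\Reg$. Thus $\delta_\epsilon$ cannot be deleted from \eqref{eq:floor}.

\paragraph{Computing rewards from clipped allocations.}
Let $\epsilon=0.1$, $\bm\theta^1=(e^{-2},1)$ and $\mu^1=0$. Rule \eqref{eq:rule} proposes $(2,2)$, and clipping in prompt order gives $(2,0)$. The point $\bm\theta^1$ maximizes the resulting $\psi_1$ over $\Theta$. Both dual regrets therefore vanish, while $\Reg>0$. Remark~\ref{rem:clip} gives a valid version with clipping.

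\section{Conclusion}

The regret theorem for \textsc{CERO} follows from a tangent line at the final allocation, one identity and the boundedness of the utilities. The same identity shows that the price floor adds at most $\delta_\epsilon$ to the bound, whatever the horizon.

\paragraph{Limitations.}
Like the original theorem, our results treat fixed surrogate utilities and say nothing about the quality of the trained policy. Our proof simplifies the primal--dual argument but rests on the same weak duality. We do not reprove the guarantees of \citet{zong-b}, and our comparison with that paper concerns the algorithm and theorems in its main text.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: The tangent prices earn $-\ALG$.}
Let $p_i:=U_i'(n_i)\in(0,c_i]$. The convex function $x\mapsto p_ix-U_i(x)$ has zero derivative at $n_i$, so $U_i^*(p_i)=p_in_i-U_i(n_i)$. Hence
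\begin{equation}\label{eq:tangent}
\sum_{k}\psi_k(\bm p)=\sum_i\big[U_i^*(p_i)-p_in_i\big]=-\ALG .
\end{equation}

\paragraph{Step 2: The played prices earn at most $-\OPT$.}
Let $\Delta_k:=-K[\psi_k(\bm\theta^k)+\phi_k(\mu^k)]-\OPT$. Then
\begin{equation}\label{eq:identity}
\begin{aligned}
\Delta_k={}&\sum_i\big[\theta_i^km_i-U_i(m_i)-U_i^*(\theta_i^k)\big]\\
&+\sum_i(\theta_i^k-\mu^k)(KN_{i,k}-m_i)
+\mu^k\Big(B-\sum_i m_i\Big),
\end{aligned}
\end{equation}
as one sees by cancelling the terms $\theta_i^km_i$ and $\mu^km_i$ on the right. The first sum is nonnegative by the definition \eqref{eq:conj}. Each product in the second sum is nonnegative by the rule \eqref{eq:rule}, since $0\le m_i\le K\Nmax$. The last term is nonnegative by \eqref{eq:opt}. Thus $\Delta_k\ge0$.

\paragraph{Step 3: Subtract.}
Compare the learners with $\bm p\in\Theta$ and $0\in\mathcal M$. Since $\phi_k(0)=0$,
\begin{equation}\label{eq:subtract}
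\Reg_\theta(K)+\Reg_\mu(K)\ge-\ALG+\OPT+\frac1K\sum_k\Delta_k\ge\Reg .
\end{equation}
Finally, $0\le U_i\le1$ gives $\Reg\le M\le M\sqrt K$. \hfill$\square$

\begin{remark}[hard budgets]\label{rem:clip}
The bound $\Reg\le M$ holds for every allocation, so it also covers the clipped pseudo-code. To extend \eqref{eq:main}, let $V:=\max\{0,\sum_i n_i-B\}$. Using the comparator $\bar\mu$ in place of $0$ when $V>0$ gives $\Reg+\bar\mu V\le\Reg_\theta(K)+\Reg_\mu(K)$. Clipping discards $V$ rollouts, each worth at most $\max_ic_i$. So if $\bar\mu\ge\max_ic_i$, then \eqref{eq:main} holds for the clipped utility as well, provided the dual rewards in all $K$ epochs use the unclipped proposals. Updating prices from unclipped proposals is the design of \citet{zong-b}.
\end{remark}

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

\paragraph{Step 1: The floor creates slack in the identity.}
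Let $t_i:=c_i^{-1}\log(c_i/\epsilon)\ge0$ and $y_i:=\min\{m_i,t_i\}$. Then $U_i(m_i)-U_i(y_i)\le1-U_i(t_i)=\epsilon/c_i$. Take $x=y_i$ in \eqref{eq:conj} and use $\theta_i^k\ge\epsilon$ to get
\begin{align*}
\theta_i^km_i-U_i(m_i)-U_i^*(\theta_i^k)
&\ge\theta_i^k(m_i-y_i)-\big[U_i(m_i)-U_i(y_i)\big]\\
&\ge\epsilon(m_i-t_i)-\epsilon/c_i .
\end{align*}
The other two terms of \eqref{eq:identity} are nonnegative, so
\begin{equation}\label{eq:slack}
\Delta_k\ge\epsilon\sum_i m_i-\delta_\epsilon .
\end{equation}

\paragraph{Step 2: The slack pays for moving the comparator.}
If $\bar\mu<\epsilon$, every $N_{i,k}$ equals $\Nmax$, so $\Reg\le0$. The rewards are then the same in every epoch, so both dual regrets are nonnegative and \eqref{eq:floor} holds.

Now let $\bar\mu\ge\epsilon$ and put $u_i:=\max\{p_i,\epsilon\}$, so that $\bm u\in\Theta_\epsilon$. By \eqref{eq:conj}, $U_i^*$ is nondecreasing. Since $p_i\le u_i\le p_i+\epsilon$, equation \eqref{eq:tangent} gives $\sum_k\psi_k(\bm u)\ge-\ALG-\epsilon\sum_i n_i$. With $V=\max\{0,\sum_i n_i-B\}$, one of the budget prices $0$ and $\epsilon$ earns a total of $\epsilon V$. Subtracting as in \eqref{eq:subtract} and using \eqref{eq:slack},
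\[
\Reg_\theta^\epsilon(K)+\Reg_\mu(K)\ge\Reg-\delta_\epsilon+\epsilon\Big(\sum_i m_i-\sum_i n_i+V\Big).
\]
The utilities are strictly increasing, so the optimum uses as many rollouts as it can. Therefore
\[
\sum_i m_i=\min\{B,KM\Nmax\}\ge\min\Big\{B,\sum_i n_i\Big\}=\sum_i n_i-V,
\]
which proves \eqref{eq:floor}.

\paragraph{Step 3: Gradient ascent.}
Consider either learner. Let $z^k$ be its iterates, $f_k$ its rewards, $D$ the diameter of its domain, $G$ its gradient bound and $\gamma=D/(G\sqrt K)$ its step size. If $D=0$, its regret on that domain is zero, so assume $D>0$. Each $f_k$ is concave, because $\phi_k$ is linear and $U_i^*$ is an infimum of affine functions. For any $z$ in the domain, projection does not increase the distance to $z$. Expanding the square and using concavity gives
\[
\|z^{k+1}-z\|^2\le\|z^k-z\|^2-2\gamma\big[f_k(z)-f_k(z^k)\big]+\gamma^2G^2 .
\]
Summing over $k$ bounds the regret on the domain by $D^2/(2\gamma)+\gamma G^2K/2=DG\sqrt K$. Substituting the two bounds into \eqref{eq:floor} proves \eqref{eq:rate}. \hfill$\square$

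\begin{remark}[fixed floor]\label{rem:linear}
Insert \eqref{eq:slack} into \eqref{eq:subtract}, and use $\Reg\ge-M$ and $\delta_\epsilon\le M$. This gives
\[
\Reg_\theta(K)+\Reg_\mu(K)\ge\epsilon KM\min\{N,\Nmax\}-2M .
\]
A square-root rate can therefore be deduced from \eqref{eq:main} only if $\epsilon$ shrinks with $K$. Neither the bound $\Reg\le M$ nor \eqref{eq:rate} has this restriction.
\end{remark}

\end{document}
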